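# The Number of Populations Needed for Minimax Regret Regression: Near-Matching Bounds for Every Covariate Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max-regret (MMR) learning fits one model to $K$ randomly drawn populations in order to serve an unseen one. Its existing guarantee needs more populations than parameters. We identify the quantity that governs this requirement in linear regression. Let $\mathcal S$ be any set of possible covariate second-moment matrices, with coefficients and noise levels unrestricted, and suppose the training regrets are known. We define a dimension $D_\varepsilon(\mathcal S)$. To come within a factor $1+\varepsilon$ of the min-max regret on a new population with probability $1-\delta$, order $D_\varepsilon/\delta$ populations are necessary and order $(D_\varepsilon/\delta)\log(1/\delta)$ suffice. Here $\varepsilon\le1$, $\delta\le1/12$, and the constants are universal. For fixed $\varepsilon$, the dimension is comparable to the largest number of matrices in $\mathcal S$ of which none is dominated by the sum of the others. A convex estimator that does not know $\mathcal S$ attains the upper bound, whereas ordinary MMR can need quadratically more populations. The characterization extends to generalized linear models with bounded linear predictors. The upper bound extends to accurately estimated regrets.

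*Keywords:* Analytic center; Generalizability; Heterogeneous covariates; Hierarchical model; Minimax regret; Shattering dimension.

## 1 Introduction

Multi-site studies often have many records but few sites. Recruiting another hospital is much harder than collecting another patient record. For a model that will be deployed at new sites, the number of training populations is therefore a central resource.

Mo, Tang, Xue, Liu and Zhu (2024) studied this setting through a distribution-free hierarchical model, using the min-max-regret criterion of Agarwal and Zhang (2022). Their guarantee for an unseen population assumes a tail condition with exponent $\alpha$ and an entropy condition. With $p$ parameters and $K$ populations, it contains a term of order $(p/K)^{1/\alpha}$, up to logarithms. It is uninformative unless $K$ exceeds $p$, although their image application trains on 11 populations with 128 features. Their geometric description of MMR also assumes that the populations share their covariate structure.

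We ask how many populations are needed when the covariates may vary in an arbitrary prescribed way. Let $\mathcal S$ be the set of possible covariate second-moment matrices. In linear regression with known training regrets, let $K^\star$ be the number of populations needed for relative error $\varepsilon\le1$ and failure probability $\delta\le1/12$. We prove, for **every** $\mathcal S$, that
$$
\frac{D_\varepsilon(\mathcal S)}{\delta}\ \lesssim\ K^\star\ \lesssim\ \frac{D_\varepsilon(\mathcal S)}{\delta}\log\frac1\delta .
$$
The dimension $D_\varepsilon(\mathcal S)$ involves only the covariates. The result needs no overlap of covariate densities, no bound on eigenvalues or coefficients, and no tail or entropy condition. For fixed $\delta$, it is sharp in $\mathcal S$ and $\varepsilon$ jointly.

The upper bound needs a different estimator. Ordinary MMR can require order $\varepsilon^{-2}$ populations where order $\varepsilon^{-1}$ suffice. We replace its solution by the analytic center of a slightly enlarged feasible set. The main step of the proof converts leave-one-out failures of this center into a problem that is hard for every learner.

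Section 2 introduces the dimension and the estimator and reviews earlier work. Sections 3 and 4 treat linear regression and generalized linear models (GLMs). Section 5 allows finite samples within populations. All proofs are in the Supplementary Material that follows the references.

## 2 The Centered MMR Framework

Throughout, $\varepsilon\in(0,1]$, and the parameter set $\Theta$ is either $\mathbb R^p$ or a compact convex subset. The family $\mathcal S$ consists of positive semidefinite $p\times p$ matrices, not all zero. We write $\|u\|_\Sigma^2=u^\top\Sigma u$, and use $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$ when $\Sigma=\Sigma_k$. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants, which we do not optimize.

### 2.1 Hierarchical Model

A loss $\ell_\theta$ gives each population $\mathbb P$ the regret $R(\theta,\mathbb P)=\mathbb E_{\mathbb P}\ell_\theta-\inf_{\beta\in\Theta}\mathbb E_{\mathbb P}\ell_\beta$. Populations $\mathbb P^{(1)},\dots,\mathbb P^{(K+1)}$ are drawn independently from a meta-distribution $\mathfrak M$. The first $K\ge1$ are used for training, and the last is unseen. Write $R_k=R(\cdot,\mathbb P^{(k)})$. Following Mo et al. (2024), define
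$$
\mathcal R^\star_{\rm post}=\min_{\theta\in\Theta}\max_{k\le K}R_k(\theta),\qquad
\mathcal R_{\rm ante}(\theta)=\operatorname*{ess\,sup}_{\mathbb P\sim\mathfrak M}R(\theta,\mathbb P),\qquad
\mathcal R^\star_{\rm ante}=\inf_{\theta\in\Theta}\mathcal R_{\rm ante}(\theta).
$$
Almost surely, $\mathcal R^\star_{\rm post}\le\mathcal R^\star_{\rm ante}$.

Without a tail condition, a population of arbitrarily small mass can determine $\mathcal R_{\rm ante}$, so some chance of failure must be allowed. For a given class of admissible populations, we study the **minimax failure probability**
$$
\delta_K^\star=\inf_{\widehat\theta}\ \sup_{\mathfrak M}\ \Pr\big\{R_{K+1}(\widehat\theta)>(1+\varepsilon)\mathcal R^\star_{\rm ante}\big\}. \tag{1}
$$
The supremum is over meta-distributions on that class. Estimators may be randomized and may use the training populations themselves. Thus (1) isolates the cost of having few populations, and a lower bound for it holds at every within-population sample size.

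If the testing meta-distribution has density at most $\Gamma$ with respect to $\mathfrak M$, each failure bound below is multiplied by $\Gamma$. Section 5 treats the essential supremum.

### 2.2 Covariate Shattering Dimension

**Definition 1.** Consider pairs $(\Sigma_j,b_j)_{j\le m}$ with $\Sigma_j\in\mathcal S$, repetitions allowed, and $\|b_j\|_j=1$. They are *$\varepsilon$-shattered* if, for every $s\in\{-1,1\}^m$, some $\theta_s\in\mathbb R^p$ satisfies
$$
\|\theta_s-s_jb_j\|_j^2<\frac1{1+\varepsilon}\qquad(j=1,\dots,m). \tag{2}
$$
The *covariate shattering dimension* $D_\varepsilon(\mathcal S)$ is the largest such $m$.

Think of population $j$ as having regression coefficient $\pm b_j$. A learner that does not know the sign cannot ensure regret below one there. A learner that knows all the signs can beat that value by a factor $1+\varepsilon$ on all $m$ populations at once. A single pair is always shattered, so $D_\varepsilon(\mathcal S)\ge1$. We abbreviate
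$$
D=D_\varepsilon(\mathcal S),\qquad \psi_K=\frac DK\log\Big(e+\frac KD\Big).
$$

### 2.3 Centered MMR

Set $Q=3(K+1)/\varepsilon$. The **centered MMR** estimator solves
$$
(\widehat\theta,\widehat r)\in\operatorname*{argmin}_{\theta\in\Theta,\ r>\max_{k\le K}R_k(\theta)}\Big\{Q\log r-\sum_{k=1}^K\log\Big(1-\frac{R_k(\theta)}r\Big)\Big\}. \tag{3}
$$
If $\mathcal R^\star_{\rm post}=0$, we instead take a common zero of the regrets and set $\widehat r=0$. Ties are broken by least Euclidean norm.

For convex regrets, (3) is a convex program in $(\theta/r,1/r)$. It needs neither $\mathcal S$ nor the scale of the loss. Its solution minimizes a weighted sum of the regrets, with weights $1/\{\widehat r-R_k(\widehat\theta)\}$. Every training population therefore receives positive weight, whereas ordinary MMR is determined by its worst-case populations.

### 2.4 Relationships with Existing Methods

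**Domain shattering.** Dwork, Hu and Shao (2025) give the closest general result. Their failure bound has order $d\log^2K/K$, where $d$ is a domain shattering dimension. Their lower bound concerns classification over an enlarged family of domains. Dwork, Ghasemi and Hu (2026) reduce the number of labeled examples in that model.

Their dimension does not give the correct order for (1). Take identity covariance, coefficients $e_1,\dots,e_m$ and $m=\lfloor\varepsilon^{-2}\rfloor$. The vectors $\varepsilon s$ have regrets $1+m\varepsilon^2-2\varepsilon s_j$, so the analogous $d$ is at least of order $\varepsilon^{-2}$. The correct order is $\varepsilon^{-1}$.

**Scenario optimization and enclosing balls.** Calafiore and Campi (2005) obtain order $p/K$ for convex programs by counting leave-one-out failures, a device we also use. Lauer (2023) gives dimension-free bounds in terms of norms and margins. For one common covariance, MMR is a smallest enclosing ball problem. The dimension-free order $1/\varepsilon$ is familiar in that case (Alon et al., 2003; Bădoiu and Clarkson, 2008). These works do not give matching bounds for each family of covariate matrices.

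**Barriers and redundancy.** Objective (3) is a potential of the type introduced by Karmarkar (1984). Analytic centers are due to Sonnevend (1986) and were used for classification by Trafalis and Malyscheff (2002). The number $N(\mathcal S)$ in Section 3.1 is, up to subtracting one, a connectivity parameter that Basu et al. (2025) introduced for matrix sparsification.

## 3 Centered MMR for Linear Regression

Take the square loss and $\Theta=\mathbb R^p$. A population is admissible if it has finite second moments and $\Sigma(\mathbb P)=\mathbb E_{\mathbb P}(XX^\top)\in\mathcal S$. The linear model may be misspecified. The regret is $\|\theta-\beta(\mathbb P)\|^2_{\Sigma(\mathbb P)}$, where $\beta(\mathbb P)$ is any least-squares coefficient.

**Theorem 1 (Number of Populations).** *For every $\mathcal S$, $\varepsilon\in(0,1]$ and $K\ge1$,*
$$
\frac1{4e}\min\Big\{1,\frac D{K+1}\Big\}\ \le\ \delta_K^\star\ \le\ C\psi_K. \tag{4}
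$$
*The lower bound holds even if the learner is told the covariate distribution of the unseen population. Centered MMR attains the upper bound in the stronger form*
$$
\Pr\big\{R_{K+1}(\widehat\theta)>(1+\varepsilon)\mathcal R^\star_{\rm post}\big\}\le C\psi_K. \tag{5}
$$
*Hence, for $\delta\le1/12$, the least $K$ with $\delta_K^\star\le\delta$ lies between $D/(8e\delta)$ and $C(D/\delta)\log(1/\delta)$.*

By (5), the min-max regret computed from the training populations gives a prediction bound for the unseen one. This remains meaningful when $\mathcal R^\star_{\rm ante}=\infty$, as with Gaussian random coefficients.

### 3.1 Geometric Characterization of the Dimension

Let $N(\mathcal S)$ be the largest $m$ for which there are $\Sigma_1,\dots,\Sigma_m\in\mathcal S$ with
$$
\Sigma_i\not\preceq\sum_{j\ne i}\Sigma_j\qquad(i=1,\dots,m).
$$
Each of these populations has a direction in which its second moment exceeds that of all the others combined.

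**Theorem 2 (Shattering and Redundancy).** *For every $\mathcal S$ and $\varepsilon\in(0,1]$,*
$$
N(\mathcal S)/C\ \le\ D_\varepsilon(\mathcal S)\ \le\ \min\{p,\ 256N(\mathcal S)/\varepsilon\}.
$$

At fixed $\varepsilon\le1$ and $\delta\le1/12$, the required number of populations is therefore of order $N(\mathcal S)$. As $p$ grows, boundedly many populations suffice **if and only if** $N(\mathcal S)$ stays bounded. The following examples are verified in Supplementary Material D.

| Covariate family $\mathcal S$ | $D_\varepsilon(\mathcal S)$ |
|---|---|
| One positive definite matrix | $\asymp\min\{p,1/\varepsilon\}$ |
| Mean shifts: all $I+\mu\mu^\top$ with $\mu^\top\mu\le\Delta$ | $\asymp\min\{p,(1+\Delta)/\varepsilon\}$ |
| Any chain in the order $\preceq$ | $\lesssim1/\varepsilon$ |
| Mixtures of $L$ fixed strata, in arbitrary proportions | $\lesssim L/\varepsilon$ |
| All positive semidefinite matrices | $p$ |

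The second row shows that density overlap can greatly overstate the difficulty. For Gaussian covariates, the $\chi^2$-divergence between populations can be exponential in $\Delta$, while the number of populations needed grows at most linearly.

### 3.2 Comparison with Ordinary MMR

**Theorem 3 (Suboptimality of Ordinary MMR).** *For every $\varepsilon\le1/6$, there are a dimension $p$, a family with $N(\mathcal S)\le2$, and an admissible meta-distribution with the following property. For $8\le K\le1/(4\varepsilon^2)$, every selection $\widetilde\theta\in\operatorname{argmin}_\theta\max_{k\le K}R_k(\theta)$ satisfies*
$$
\Pr\big\{R_{K+1}(\widetilde\theta)>(1+\varepsilon)\mathcal R^\star_{\rm ante}\big\}\ge1/8 .
$$

On this family, centered MMR reaches any fixed failure probability with order $1/\varepsilon$ populations. Ordinary MMR fails because it makes a large change in the parameter to gain a negligible amount on its worst-case populations.

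## 4 Centered MMR for Generalized Linear Models

The upper bound uses only the following properties of a regret function.

**Definition 2.** Let $\kappa\ge1$. A function $R$, continuously differentiable near $\Theta$ and nonnegative on $\Theta$, is *$\kappa$-regular for $\Sigma$* if, for all $\theta,\theta'\in\Theta$ and $u\in\mathbb R^p$,
$$
\|\theta'-\theta\|_\Sigma^2\le R(\theta')-R(\theta)-\langle\nabla R(\theta),\theta'-\theta\rangle\le\kappa\|\theta'-\theta\|^2_\Sigma, \tag{6}
$$
$$
|\langle\nabla R(\theta),u\rangle|\le2\kappa\sqrt{R(\theta)}\,\|u\|_\Sigma. \tag{7}
$$

**Theorem 4 (General Guarantee).** *Let $R_1,\dots,R_{K+1}$ be exchangeable random functions, each $\kappa$-regular for some matrix in $\mathcal S$. The solution of (3) satisfies*
$$
\Pr\Big\{R_{K+1}(\widehat\theta)>(1+\varepsilon)\min_{\theta\in\Theta}\max_{k\le K}R_k(\theta)\Big\}\le C\kappa^3\psi_K .
$$

Linear regression has $\kappa=1$. Adding a nonnegative constant preserves regularity, so Theorem 4 also covers the min-max mean square error.

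Now take $\ell_\theta(x,y)=\mathcal A(x^\top\theta)-yx^\top\theta$. Here $\mathcal A$ is the cumulant function of a nondegenerate exponential family and is finite on $\mathbb R$.

**Corollary 5 (GLMs).** *Let $\Theta$ be compact and convex with $0$ in its interior. Let $\mathcal X$ be a set of covariate distributions under which $\sup_{\theta\in\Theta}|X^\top\theta|\le H$ almost surely, and let $\mathcal S$ consist of their second-moment matrices. Call a population admissible if its covariate distribution is in $\mathcal X$, $\mathbb E|Y|<\infty$, and its risk is minimized over $\mathbb R^p$ at a point of $\Theta$. Then (4) holds with $C$ replaced by $C\kappa^3$, where $\kappa=\max_{[-H,H]}\mathcal A''/\min_{[-H,H]}\mathcal A''$.*

Mo et al. (2024) name the zero-one loss as a direction for further work. Theorem 4 gives an upper bound for randomized classifiers.

**Corollary 6 (Zero-One Loss).** *Let $X\in\{0,1\}^p$ list the predictions of $p$ arbitrary classifiers for $Y\in\{0,1\}$, with $\mathbb E_{\mathbb P}(XX^\top)\in\mathcal S$. Let $\Theta$ be the simplex of distributions over these classifiers, and let $R$ be the zero-one regret. For $\tau\in(0,1]$, apply (3) with $\varepsilon=\tau^2$ to the functions $\tau^{-2}+R_k(\theta)/\tau+\|\theta\|_k^2$. Then*
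$$
\Pr\{R_{K+1}(\widehat\theta)>\mathcal R^\star_{\rm post}+4\tau\}\le C\psi_K,\qquad\text{with } D\le256N(\mathcal S)/\tau^2 .
$$

## 5 Theoretical Properties with Finite Samples

Suppose each training population supplies $n$ independent observations, and (3) is applied to the empirical regrets $\widehat R_k$. If that program has no solution, define $\widehat\theta$ arbitrarily.

**Condition 1 (Accurate Empirical Regrets).** There are constants $a>0$, $\kappa\ge1$ and $\xi,\pi\ge0$ such that, for $\mathfrak M$-almost every $\mathbb P$, the following holds with probability at least $1-\pi$. The function $a\widehat R$ is $\kappa$-regular for a matrix in $\mathcal S$, and throughout $\Theta$,
$$
\widehat R\le(1+\varepsilon)R(\cdot,\mathbb P)+\xi,\qquad R(\cdot,\mathbb P)\le(1+\varepsilon)\widehat R+\xi .
$$

In linear regression, it suffices that $(1-\varepsilon/4)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon/4)\Sigma$ and $\|\widehat\beta-\beta\|_\Sigma^2\le\varepsilon\xi/4$ with that probability. One can then take $a=4/3$ and $\kappa=2$. This generally requires $n$ to grow with $p$. Our results remove $p$ from the number of populations only.

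The next assumption is Condition 3 of Mo et al. (2024).

**Condition 2 (Mass near the Worst Case).** There are $\alpha,\nu,t_0>0$ such that, for all $\theta\in\Theta$ and $0\le t\le t_0$, we have $\mathcal R_{\rm ante}(\theta)<\infty$ and $\mathfrak M\{\mathcal R_{\rm ante}(\theta)-R(\theta,\mathbb P)\le\nu t\}\ge1-e^{-t^\alpha}$.

**Theorem 7 (Ex-Ante Guarantee).** *Under Condition 1,*
$$
\Pr\big\{R_{K+1}(\widehat\theta)>(1+7\varepsilon)\mathcal R^\star_{\rm post}+5\xi\big\}\le\bar\delta:=C\kappa^3\psi_K+(K+1)\pi .
$$
*If Condition 2 also holds, then for $0<t\le t_0$,*
$$
\Pr\big\{\mathcal R_{\rm ante}(\widehat\theta)-\mathcal R^\star_{\rm ante}>7\varepsilon\mathcal R^\star_{\rm ante}+5\xi+\nu t\big\}\le\frac{\bar\delta}{1-e^{-t^\alpha}} .
$$

For example, fix $\kappa,\alpha,\nu,t_0$, suppose $\mathcal R^\star_{\rm ante}$ is bounded, and let $\pi\le K^{-2}$. If $\varepsilon=\{N(\mathcal S)\log K/K\}^{1/(\alpha+1)}\to0$, the excess ex-ante regret is $O_{\mathbb P}(\xi+\varepsilon)$. The part due to sampling populations does not involve $p$, and no entropy condition is used. Our dependence on the confidence level is polynomial, whereas that of Mo et al. is logarithmic.

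## 6 Summary

In linear regression, the covariate shattering dimension determines how many populations are needed to generalize to an unseen one, up to a factor $\log(1/\delta)$. The same holds for GLMs with bounded linear predictors, with a constant depending on curvature. One convex estimator attains the upper bound for all covariate families. We do not know whether another estimator can remove the logarithm for every family, and we have not optimized the sample size within populations.

# Supplementary Material

## A Tools for Shattering

First, $D\le p$. Indeed, (2) implies $s_jb_j^\top\Sigma_j\theta_s>0$ for every $j$. The linear forms $b_j^\top\Sigma_j$ therefore realize every sign pattern, so they are linearly independent.

Below, $s$ is a vector of independent uniform signs. The first lemma is a standard deletion argument; Basu et al. (2025) use similar random subsets.

**Lemma A.1.** *Let $(E_{ji})$ be a nonnegative $m\times m$ array whose off-diagonal entries sum to at most $\Lambda m$, and let $0<\zeta\le\Lambda$. There is a set $J$ with $|J|\ge\zeta m/(4\Lambda)$ such that $\sum_{i\in J\setminus\{j\}}E_{ji}\le\zeta$ for all $j\in J$.*

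*Proof.* Retain each index independently with probability $q=\zeta/(2\Lambda)$. Delete each retained index whose retained off-diagonal row sum exceeds $\zeta$. The expected number deleted is at most $q^2\Lambda m/\zeta=qm/2$. So the expected number left is at least $qm/2$. ∎

The next lemma passes from random signs to all signs, in the manner of Elton (1983). It uses Sauer's lemma: a subset of $\{\pm1\}^m$ with VC dimension at most $d$ has at most $\sum_{l\le d}\binom ml$ elements.

**Lemma A.2.** *Take pairs $(\Sigma_j,b_j)_{j\le m}$ with $\Sigma_j\in\mathcal S$ and $\|b_j\|_j=1$, and any map $s\mapsto\theta_s$. If each of the $m$ inequalities in (2) fails with probability at most $1/100$, then $m<10D$.*

*Proof.* Let $T(s)$ be the set of failed inequalities. By Markov's inequality, at least $2^{m-1}$ sign vectors have $|T(s)|\le m/50$.

Fix $T$, and restrict the vectors with $T(s)=T$ to the complement of $T$. Any set of coordinates on which these restrictions realize all patterns is $\varepsilon$-shattered. Their VC dimension is therefore at most $D$. If $m\ge10D$, the entropy bound for binomial sums gives
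$$
2^{m-1}\le\Big\{\sum_{l\le m/50}\binom ml\Big\}\,2^{m/50}\,\Big\{\sum_{l\le m/10}\binom ml\Big\}\le2^{(0.15+0.02+0.47)m}.
$$
This is impossible, since $m\ge10$. ∎

**Lemma A.3.** *For $i$ in a finite set $I$, let $\Sigma_i\in\mathcal S$, $w_i\in[\varepsilon/2,1]$ and $y_i\in\mathbb R^p$. Suppose that $\Lambda\ge1$ and, for every $i\in I$,*
$$
\|y_i\|_i^2=w_i,\qquad\sum_{k\in I\setminus\{i\}}\|y_i\|_k^2/w_k\le\Lambda .
$$
*Then $|I|\le C\Lambda D$.*

*Proof.* Apply Lemma A.1 to $E_{ji}=\|y_i\|_j^2/w_j$ with $\zeta=1/1600$. On the resulting set $J$, put $b_j=y_j/\sqrt{w_j}$ and $\theta_s=\sum_{i\in J}s_iy_i$. Then
$$
\|\theta_s-s_jb_j\|_j\le1-\sqrt{w_j}+\Big\|\sum_{i\in J\setminus\{j\}}s_iy_i\Big\|_j .
$$
The last norm has mean square at most $\zeta w_j$. With probability at least $99/100$, it is at most $\sqrt{w_j}/4$. In that case,
$$
\|\theta_s-s_jb_j\|_j^2\le(1-\sqrt\varepsilon/2)^2\le e^{-\varepsilon}<1/(1+\varepsilon).
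$$
Lemma A.2 gives $|J|<10D$, which proves the claim. ∎

## B Proof of Theorem 4

Put $M=K+1$, so that $Q=3M/\varepsilon$. Fix functions $R_1,\dots,R_M$ that are $\kappa$-regular for $\Sigma_1,\dots,\Sigma_M\in\mathcal S$. For a nonempty $S\subseteq[M]$, let $R_S^\star=\min_\Theta\max_{k\in S}R_k$. Let $(\theta_S,r_S)$ be the estimator (3) computed from $S$, always with the same $Q$. The subscript $-i$ stands for $[M]\setminus\{i\}$.

These minimizers exist. If $\Theta=\mathbb R^p$, then (6) and (7) show that the functions are constant along the common kernel of their matrices, and that their sum is coercive modulo that kernel. When $R_S^\star>0$, a sublevel set of (3) has $r$ bounded and each $1-R_k/r$ bounded away from zero. It is therefore compact, modulo the kernel if $\Theta=\mathbb R^p$. Strict convexity in $1/r$ makes $r_S$ unique. The optimal $\theta$ then form a closed convex set, so the tie rule is well defined and symmetric.

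Call $i$ a *violator* if
$$
R_i(\theta_{-i})>(1+\varepsilon/2)\,r_{-i}.
$$
We prove the deterministic bound
$$
\#\{\text{violators}\}\le C\kappa^3D\log(e+M/D). \tag{8}
$$

**Step 1: optimality conditions.** Suppose $R_S^\star>0$. Write $(\theta,r)=(\theta_S,r_S)$ and
$$
\sigma_k=1-R_k(\theta)/r,\qquad g_k=\nabla R_k(\theta),\qquad B_k(\vartheta)=R_k(\vartheta)-R_k(\theta)-\langle g_k,\vartheta-\theta\rangle .
$$
For $k\in S$, we have $\sigma_k\in(0,1]$. Differentiating (3) in $r$ gives
$$
\sum_{k\in S}\sigma_k^{-1}=Q+|S|, \tag{9}
$$
and hence $\sum_{k\in S}R_k(\theta)/\sigma_k=Qr$. Optimality in $\theta$ gives $\sum_{k\in S}\langle g_k,\vartheta-\theta\rangle/\sigma_k\ge0$ for every $\vartheta\in\Theta$. Thus
$$
\sum_{k\in S}\frac{R_k(\vartheta)}{\sigma_k}\ge Qr+\sum_{k\in S}\frac{B_k(\vartheta)}{\sigma_k}. \tag{10}
$$
Taking $\vartheta$ to be a min-max solution yields
$$
r_S\le(1+\varepsilon/3)R_S^\star, \tag{11}
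$$
which also holds when $R_S^\star=0$.

Since $(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$, the event in Theorem 4 makes $M$ a violator. By exchangeability, its probability is at most the expected number of violators divided by $M$. So (8) proves the theorem.

**Step 2: violators with $r_{-i}=0$.** Let $I_{\rm zero}$ be the set of these violators. If it is nonempty, fix $i_0\in I_{\rm zero}$, and put $y_i=\theta_{-i}-\theta_{-i_0}$ for its other members.

By (7), the gradient of $R_k$ vanishes at its zeros. For $k\notin\{i,i_0\}$, both $\theta_{-i}$ and $\theta_{-i_0}$ are zeros of $R_k$, so (6) gives $\|y_i\|_k=0$. It also gives $\kappa\|y_i\|_i^2\ge R_i(\theta_{-i})>0$. The choices $b_i=y_i/\|y_i\|_i$ and $\theta_s=\sum_is_ib_i$ therefore shatter $I_{\rm zero}\setminus\{i_0\}$. Hence $|I_{\rm zero}|\le D+1$.

From now on, consider only violators with $r_{-i}>0$. If there is one, then $R^\star_{[M]}>0$. Let $\theta,r,\sigma_k,g_k,B_k$ refer to $S=[M]$. Replacing each $R_k$ by $R_k(\sqrt r\,\cdot)/r$ and $\Theta$ by $\Theta/\sqrt r$ preserves regularity and the set of violators. We may thus assume $r=1$.

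**Step 3: the effect of deleting one violator.** Fix a violator $i$, and write
$$
(\theta',r')=(\theta_{-i},r_{-i}),\qquad x_k=\frac{1-R_k(\theta')/r'}{\sigma_k},\qquad A=1-x_i .
$$
Then $x_k>0$ for $k\ne i$, while $x_i<0$ and $A>1$. Apply (9) and (10) first to $[M]$ with $\vartheta=\theta'$, and then to $[M]\setminus\{i\}$ with $\vartheta=\theta$. Dropping the nonnegative remainder terms in the second application gives
$$
\sum_kx_k+\sum_k\frac{B_k(\theta')}{r'\sigma_k}\le M+Q\Big(1-\frac1{r'}\Big),\qquad
\sum_{k\ne i}\frac1{x_k}\le M-1+Q(1-r').
$$
Add these inequalities and use $r'+1/r'\ge2$. The result is
$$
\sum_{k\ne i}\frac{(x_k-1)^2}{x_k}+\sum_k\frac{B_k(\theta')}{r'\sigma_k}\le A. \tag{12}
$$
In particular, $x_k\le A+2\le3A$ for $k\ne i$. Define
$$
G_i=r'A,\qquad X_{ki}=\frac{1-x_k}A,\qquad F_{ki}=\frac{B_k(\theta')}{G_i\sigma_k}\ge0 .
$$
By (12),
$$
X_{ii}=1,\qquad\sum_{k\ne i}X_{ki}^2\le3,\qquad\sum_kF_{ki}\le1. \tag{13}
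$$

We also need a lower bound on $G_i$. By (11), $R_i(\theta')=\max_kR_k(\theta')\ge R_{[M]}^\star\ge3/4$. The definition of a violator then gives $R_i(\theta')-r'\ge\varepsilon R_i(\theta')/3\ge\varepsilon/4$. Since $\sigma_i\le1$,
$$
G_i=r'+\frac{R_i(\theta')-r'}{\sigma_i}\ge\frac{\eta_i}4,\qquad\text{where }\eta_k=\max\{1,\varepsilon/\sigma_k\}. \tag{14}
$$

**Step 4: grouping by scale.** For $h\in\{1,2,4,\dots\}$, let $I_h$ be the set of violators with $h\le\eta_i<2h$. Equation (9) gives $\sum_k\eta_k\le M+\varepsilon(Q+M)\le5M$. Hence $|I_h|\le5M/h$, and the classes with $h>M/D$ contain at most $10D$ indices in total. To obtain (8), it remains to show that
$$
|I_h|\le C\kappa^3D\qquad\text{for each }h. \tag{15}
$$

Fix $h$. For $i,k\in I_h$, put
$$
w_k=h\sigma_k\in[\varepsilon/2,1],\qquad v_i=\frac h{G_i}(\theta_{-i}-\theta),\qquad c_i=\frac h{G_i}(r_{-i}-1).
$$
In the notation of Step 3,
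$$
\langle g_k,\theta'-\theta\rangle=(r'-1)(1-\sigma_k)+r'\sigma_k(1-x_k)-B_k(\theta').
$$
Multiplying by $h/G_i$ gives
$$
\langle g_k,v_i\rangle=c_i(1-\sigma_k)+w_k(X_{ki}-F_{ki}). \tag{16}
$$
Moreover, (6) and (14) give
$$
\|v_i\|_k^2\le\frac h{G_i}w_kF_{ki}\le\kappa\|v_i\|_k^2,\qquad\frac h{G_i}\le4. \tag{17}
$$
Set $\zeta=1/(38400\kappa^2)$. Split $I_h$ into $I'=\{i:F_{ii}>\zeta\}$ and $I''=\{i:F_{ii}\le\zeta\}$.

**Step 5: the class $I'$.** By (17), $\|v_i\|_i>0$ for $i\in I'$, and the vectors $y_i=\sqrt{w_i}\,v_i/\|v_i\|_i$ satisfy
$$
\|y_i\|_k^2/w_k\le\kappa F_{ki}/\zeta .
$$
By (13), Lemma A.3 applies with $\Lambda=\kappa/\zeta$. Thus $|I'|\le C\kappa^3D$.

**Step 6: the class $I''$.** Put $a_{ki}=X_{ki}-F_{ki}$ for $k\ne i$, and $a_{ii}=0$. By (13), each column of the array $F_{ki}+a_{ki}^2$ sums to at most $9$. Lemma A.1 gives $J\subseteq I''$ with $|J|\ge\zeta|I''|/36$. Using also $F_{jj}\le\zeta$, we have
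$$
\sum_{i\in J}a_{ji}^2\le\zeta,\qquad\sum_{i\in J}F_{ji}\le2\zeta\qquad(j\in J). \tag{18}
$$

We cancel the first term of (16) by pairing indices. Let $J_1$ consist of the $\lfloor|J|/2\rfloor$ members of $J$ with the smallest $|c_i|$. Give each $i\in J_1$ a distinct partner $i^+\in J\setminus J_1$, and choose $t_i\in[-1,1]$ with $c_i=t_ic_{i^+}$. Define
$$
Z_s=\sum_{i\in J_1}s_i(v_i-t_iv_{i^+}).
$$
For $j\in J_1$, equation (16) gives
$$
\langle g_j,Z_s\rangle=w_j\{s_j(1-F_{jj})+U_j\},\qquad U_j=\sum_{i\in J_1}s_i(a_{ji}-t_ia_{ji^+}).
$$
By (17) and (18),
$$
\mathbb EU_j^2\le2\zeta,\qquad\mathbb E\|Z_s\|_j^2\le2\sum_{i\in J}\|v_i\|_j^2\le16\zeta w_j .
$$
By Markov's inequality, outside an event of probability at most $128\zeta+256\kappa^2\zeta\le1/100$, we have $|U_j|\le1/8$ and $16\kappa^2\|Z_s\|_j^2\le w_j$. Since $F_{jj}\le1/8$, this gives
$$
s_j\langle g_j,Z_s\rangle\ge\tfrac34w_j,\qquad16\kappa^2\|Z_s\|_j^2\le w_j. \tag{19}
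$$

In particular, $g_j\ne0$. Since $R_j(\theta)<1$, inequality (7) lets us write $\langle g_j,\cdot\rangle=2\rho_j\langle b_j,\cdot\rangle_j$, with $\|b_j\|_j=1$ and $0<\rho_j\le\kappa$. Take $\theta_s=4\kappa Z_s$. Definition 1 does not require this vector to lie in $\Theta$. Whenever (19) holds,
$$
\|\theta_s-s_jb_j\|_j^2=1-\frac{4\kappa}{\rho_j}s_j\langle g_j,Z_s\rangle+16\kappa^2\|Z_s\|_j^2\le1-2w_j\le1-\varepsilon<\frac1{1+\varepsilon}.
$$
Lemma A.2 gives $|J_1|<10D$, so $|I''|\le C\kappa^2D$. This proves (15), (8) and Theorem 4. ∎

## C Proofs of Theorem 1 and Corollaries 5 and 6

**Theorem 1.** The function $\|\theta-\beta\|_\Sigma^2$ is $1$-regular for $\Sigma$. Theorem 4 gives (5), and hence the upper bound in (4).

The lower bound uses the rare-point construction of Ehrenfeucht et al. (1989). Suppose first that $D\ge2$, and take shattered pairs $(\Sigma_j,b_j)_{j\le D}$. Fix a covariate distribution with second moment $\Sigma_j$. Let $\mathbb P_{j,\pm}$ have these covariates and response $\pm X^\top b_j$ plus independent standard Gaussian noise.

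Put $q=1/\max\{K+1,D\}$. Let $\mathfrak M_s$ give mass $q$ to each $\mathbb P_{j,s_j}$ with $j\ge2$, and the remaining mass to $\mathbb P_{1,s_1}$. By (2), $(1+\varepsilon)\mathcal R^\star_{\rm ante}<1$ for every $s$.

Draw $s$ uniformly. The unseen population has an index $j\ge2$ that is absent from training with probability
$$
(D-1)q(1-q)^K\ge(D-1)q/e .
$$
On this event, given all the indices, $s_j$ is independent of $\widehat\theta$, even if $j$ is revealed. Every $\theta$ satisfies
$$
\|\theta-b_j\|_j^2+\|\theta+b_j\|_j^2\ge2. \tag{20}
$$
So the conditional failure probability is at least $1/2$. Some $s$ therefore has failure probability at least $(D-1)q/(2e)\ge Dq/(4e)$.

If $D=1$, take $\Sigma\in\mathcal S$ and $\|b\|_\Sigma=1$. Give mass $1/(K+1)$ to the coefficient $sb$, where $s$ is a uniform sign, and the rest to the coefficient $0$. Then $\mathcal R^\star_{\rm ante}=1/4$, and the same argument gives $1/\{2e(K+1)\}$.

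Solving (4) for $K$, with $1/12<1/(4e)$ and $K+1\le2K$, gives the last assertion. ∎

**Corollary 5.** Multiply the loss by $2/\min_{[-H,H]}\mathcal A''$. This changes neither the estimator nor the failure event. The Hessian of the regret then lies between $2\Sigma$ and $2\kappa\Sigma$ on $\Theta$, which gives (6).

Let $\beta\in\Theta$ be the unconstrained risk minimizer. Then $R(\theta)\ge\|\theta-\beta\|^2_\Sigma$. Also $\nabla R(\theta)=\bar H(\theta-\beta)$, where the averaged Hessian satisfies $0\preceq\bar H\preceq2\kappa\Sigma$. Cauchy–Schwarz gives (7), and Theorem 4 applies.

For the lower bound, repeat the preceding construction with covariate distributions from $\mathcal X$ and well-specified GLMs. Multiply all coefficients and witnesses by a small $t>0$, so that they lie in $\Theta$. For the original loss, put
$$
f_{j,\pm}(z)=\frac{2R(tz,\mathbb P_{j,\pm})}{t^2\mathcal A''(0)},\qquad tz\in\Theta .
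$$
The covariates are bounded and lie in the range of $\Sigma_j$. By Taylor's theorem, $f_{j,\pm}(z)\to\|z\mp b_j\|_j^2$ as $t\to0$, uniformly where $\|z\|_j$ is bounded. Also $f_{j,\pm}(z)\ge\|z\mp b_j\|_j^2/\kappa$ throughout its domain. Hence (20) gives
$$
\liminf_{t\to0}\ \inf_z\ \max\{f_{j,+}(z),f_{j,-}(z)\}\ge1 .
$$
On the same scale, $\limsup_{t\to0}(1+\varepsilon)\mathcal R^\star_{\rm ante}<1$ for each of the finitely many $s$. For small $t$, every estimate therefore fails for at least one value of an unseen sign. The probability calculation is unchanged. ∎

**Corollary 6.** The risk is $\mathbb E\{Y+(1-2Y)X^\top\theta\}$, which is affine in $\theta$. So $\widetilde R=\tau^{-2}+R/\tau+\|\theta\|_\Sigma^2$ satisfies (6). Moreover,
$$
|\langle\nabla\widetilde R(\theta),u\rangle|\le(\tau^{-1}+2\|\theta\|_\Sigma)\|u\|_\Sigma\le3\sqrt{\widetilde R(\theta)}\,\|u\|_\Sigma .
$$
Thus $\widetilde R$ is $3/2$-regular. Since $\|\theta\|_\Sigma\le1$ on $\Theta$, outside the failure event of Theorem 4 we have
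$$
\tau^{-2}+R_{K+1}(\widehat\theta)/\tau\le(1+\tau^2)(\tau^{-2}+\mathcal R^\star_{\rm post}/\tau+1).
$$
Rearranging, with $\mathcal R^\star_{\rm post}\le1$, proves the claim. ∎

## D Proof of Theorem 2 and the Examples

For a family as in the definition of $N(\mathcal S)$, choose $y_i$ with $\|y_i\|_i=1$ and $\sum_{j\ne i}\|y_i\|_j^2<1$. Lemma A.3, with $w_i=\Lambda=1$, gives $N(\mathcal S)\le CD$. We showed $D\le p$ in Section A.

Now take $D$ shattered pairs, and put $u_j=\mathbb E(s_j\theta_s)$ and $d_j=\|u_j\|_j$. Bessel's inequality gives $\sum_i\|u_i\|_j^2\le\mathbb E\|\theta_s\|_j^2$. Average (2) over $s$ and use $1/(1+\varepsilon)\le1-\varepsilon/2$. This gives
$$
\varepsilon/2+\sum_i\|u_i\|_j^2\le2\langle u_j,b_j\rangle_j\le2d_j .
$$
In particular, $\varepsilon/4\le d_j\le2$.

For $a=2^l\varepsilon/4\le2$ with $l\ge0$, let $I=\{j:a\le d_j<2a\}$. On $I\times I$, the array $E_{ij}=\|u_i\|_j^2/d_i^2$ has total sum at most $4|I|/a$. Lemma A.1 with $\zeta=1/2$ gives $J\subseteq I$ such that $|J|\ge a|I|/32$ and
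$$
\sum_{j\in J\setminus\{i\}}\|u_i\|_j^2\le\tfrac12\|u_i\|_i^2\qquad(i\in J).
$$
No matrix indexed by $J$ is dominated by the sum of the others. Thus $|I|\le32N(\mathcal S)/a$. Summing over $l$ gives $D\le256N(\mathcal S)/\varepsilon$. ∎

*Mean shifts.* We have $I\preceq\Sigma\preceq(1+\Delta)I$, so $N(\mathcal S)<\Delta+2$. For the lower bound, let $m\le p$ and take
$$
\Sigma_j=I+\Delta e_je_j^\top,\qquad b_j=\frac{e_j}{\sqrt{1+\Delta}},\qquad q=\frac{m-1}{1+\Delta},\qquad\theta_s=\frac{\sum_{i\le m}s_ib_i}{1+q}.
$$
Each squared distance in (2) equals $q/(1+q)$, so (2) holds when $q<1/\varepsilon$. The case $\Delta=0$, after a change of coordinates, covers a single positive definite matrix.

*Chains.* Among two or more members, the smallest is dominated. Hence $N(\mathcal S)=1$.

*Strata.* A mixture that is not dominated must put more weight on some stratum than all the other mixtures combined. Each stratum can serve only one mixture in this way, so $N(\mathcal S)\le L$.

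*All matrices.* The pairs $(e_je_j^\top,e_j)_{j\le p}$ are shattered by $\theta_s=s$.

## E Proof of Theorem 3

Let $m=\lfloor1/(4\varepsilon^2)\rfloor$ and $\theta=(x,y)\in\mathbb R\times\mathbb R^m$. Put $a_j=\{1-(j-1)\varepsilon^2\}^{1/2}\ge\sqrt3/2$. For a small $\lambda>0$, let $W(y)=\sum_{j\le m}\lambda^j(y_j-\varepsilon)^2$. Consider linear regression populations with regrets
$$
f_\pm(\theta)=(x\mp1)^2+W(y),\qquad f_j(y)=\sum_{i<j}y_i^2+(y_j+\varepsilon+a_j)^2\quad(j\le m).
$$
Give mass $1/4$ to each of $f_\pm$, and mass $1/(2m)$ to each $f_j$.

The covariate matrices form a chain together with one further matrix. Among any three, two are comparable, so $N(\mathcal S)\le2$. At $x=0$ and $y=-\varepsilon\mathbf1$, every $f_j$ equals one. Hence $\mathcal R^\star_{\rm ante}\to1$ as $\lambda\to0$.

Suppose training contains both $f_\pm$, and contains $f_j$ exactly for $j\in S$. Let $(x,y)$ be any MMR solution, with value $V$. Then $1+W(y)\le V\le\mathcal R^\star_{\rm ante}$.

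First, $y$ minimizes $W$ subject to $f_j\le V$ for all $j\in S$. To see this, note that the point with coordinates $-\varepsilon-t^{m+1-j}$ makes every $f_j$ strictly less than one when $t>0$ is small. If a feasible point had smaller $W$, moving it slightly toward that point and setting $x=0$ would bring all training regrets below $V$.

Next, we show by induction on $j$ that, as $\lambda\to0$,
$$
y_j\to-\varepsilon\quad(j\in S),\qquad y_j\to\varepsilon\quad(j\notin S). \tag{21}
$$
Assume (21) for the coordinates before $j$, and let $y'$ agree with $y$ on them. Successively for $l\ge j$, set $y_l'=\varepsilon$ if $l\notin S$. If $l\in S$, let $y_l'$ be the larger root of $f_l(y')=V$. Since $V\to1$, these roots exist for small $\lambda$, and $y'$ has the limits in (21).

The point $y'$ is feasible, so $W(y)\le W(y')$. Cancel the first $j-1$ terms and divide by $\lambda^j$ to get
$$
(y_j-\varepsilon)^2\le(y'_j-\varepsilon)^2+O(\lambda).
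$$
This proves (21) when $j\notin S$. When $j\in S$, feasibility also gives $y_j\le y_j'$, and the two bounds force $y_j\to-\varepsilon$.

For $j\notin S$, it follows that $f_j(y)\to1+4\varepsilon a_j+4\varepsilon^2>1+3\varepsilon$. The limits hold along every choice of solutions, and there are finitely many sets $S$. So one sufficiently small $\lambda$ makes every MMR solution fail on every unseen $f_j$, whenever both $f_\pm$ occur in training. For $8\le K\le m$, the failure probability is at least
$$
\tfrac12\Big\{\Big(1-\frac1{2m}\Big)^K-2\Big(\frac34\Big)^K\Big\}\ge\frac18 .\qquad∎
$$

## F Proof of Theorem 7

For the analysis, draw a sample of size $n$ from $\mathbb P^{(K+1)}$ as well. The event that all $K+1$ samples satisfy the conclusions of Condition 1 is symmetric and has probability at least $1-(K+1)\pi$. On that event, (8) applies to the functions $a\widehat R_k$.

By exchangeability, with probability at least $1-\bar\delta$, this event holds and $\widehat R_{K+1}(\widehat\theta)\le(1+\varepsilon)\min_\theta\max_{k\le K}\widehat R_k(\theta)$. In that case,
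$$
R_{K+1}(\widehat\theta)\le(1+\varepsilon)^2\{(1+\varepsilon)\mathcal R^\star_{\rm post}+\xi\}+\xi\le(1+7\varepsilon)\mathcal R^\star_{\rm post}+5\xi .
$$

For the second claim, put $T=(1+7\varepsilon)\mathcal R^\star_{\rm ante}+5\xi$. If $\mathcal R_{\rm ante}(\widehat\theta)>T+\nu t$, Condition 2 gives $R_{K+1}(\widehat\theta)>T$ with conditional probability at least $1-e^{-t^\alpha}$. The unconditional probability of $R_{K+1}(\widehat\theta)>T$ is at most $\bar\delta$, which proves the claim. ∎

Finally, the sufficient conditions for linear regression stated after Condition 1 follow from $\widehat R(\theta)=\|\theta-\widehat\beta\|^2_{\widehat\Sigma}$ and the inequality $\|u+v\|_\Sigma^2\le(1+\varepsilon/2)\|u\|_\Sigma^2+(3/\varepsilon)\|v\|_\Sigma^2$.
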